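\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\nb}{{\bar\nu}}

\begin{document}
\title{Headroom for the Local Reduction of\\ Linear Tail-Biting Trellises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much a nonminimal tail-biting trellis must be enlarged before local operations can make it smaller.
All trellises are linear over a finite field and have one field symbol at each of their $m$ positions.
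In this setting we prove the conjecture of Gluesing-Luerssen and Forney that every nonminimal trellis can be reduced by expansions along unobservable paths and by trimmings, applied to the trellis or its dual.
It suffices to let each state space grow temporarily by $O(\log m)$ dimensions.
Our main result is that this order of growth is necessary in the worst case, even for far more powerful operations.
If each move may replace any $t$ consecutive constraint codes arbitrarily, provided that the code is preserved, then for $2\le t<m$ the worst-case growth is $\min\{m-t,\log m\}$, up to constant factors and rounding.
We do not bound the number of moves.
\end{abstract}

\section{Introduction}
The cost of decoding a linear code on a graph depends on the sizes of the state spaces, and so one would like to shrink a given realization by simple operations that preserve the code.
On a cycle-free graph, trimming and merging always lead to the minimal realization, and no state space has to grow on the way~\cite{FGL}.

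For tail-biting trellises, where the graph is a single cycle, Koetter and Vardy~\cite{KV02,KV03} showed that the minimal realizations are found among the products of shortest generators, now called KV-trellises.
Their duality and classification were worked out in~\cite{GLW,CB,Du}.
These results describe the minimal trellises, but not how to reach one from a given trellis.

That question was taken up by Gluesing-Luerssen and Forney~\cite{GLF}.
They study $t$-reductions, which replace $t$ consecutive constraint codes without enlarging any state space, and they characterize $t$-irreducibility when $t$ is less than the minimum span lengths of the code and its dual.
Their reduction procedure first \emph{expands} the trellis by one dimension along part of the time axis, and then trims it.
They conjecture~\cite[Conj.~7.7]{GLF} that finitely many such steps reduce every nonminimal trellis.
We know of no published resolution of this conjecture, and of no published lower bound on the amount of expansion that is needed.

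In this paper we determine that amount, which we call \emph{headroom}.
As in~\cite{KV03} and~\cite[Sec.~8]{GLF}, all trellises are linear and every symbol space is the ground field~$\F$.
We first prove the conjecture, with the steps made precise in Definition~\ref{D-Step}, and show that headroom $8\lceil\log_2m\rceil$ suffices for trellises of length~$m$.
We then show that logarithmic headroom is necessary.
Thus the conjecture becomes false if the intermediate trellises may exceed the given one by only a fixed number of dimensions.

The lower bound applies to every local procedure.
Let a $t$-move be any code-preserving replacement of $t$ consecutive constraint codes, and let $h(m,t)$ be the least headroom with which $t$-moves reduce all nonminimal trellises of length~$m$.
We prove that over every finite field, and for all $2\le t<m$,
\begin{equation}\label{e-Main}
 \Big\lfloor\min\Big\{\frac{m-t}{44000},\ \frac{\log_2m}{375}\Big\}\Big\rfloor\ \le\ h(m,t)\ \le\ 16\min\{m-t,\ \log_2m\}.
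\end{equation}
We have not tried to optimize the constants.
In particular, moves that rewrite all but $\log_2m$ of the constraint codes need the same order of headroom as moves that rewrite two.

The lower bound is attained by a KV-trellis of an interleaved repetition code.
We show that the trellises of this code that are not much larger than the given one fall into two phases, and that trellises of different phases cannot share even a short fragment.
The irreducibility criterion of~\cite[Thm.~6.1]{GLF} does not help here, because these fragments are far from observable.

We use two ideas from other areas.
The separation into phases rests on a pair of set systems due to P\'alv\"olgyi~\cite{Pa}; see also~\cite[Sec.~5]{Ma}, and~\cite{NNN} for the related logarithmic discrepancy of three permutations.
The upper bound adapts rounding by repeated grouping, as in~\cite{KK}, from points to paths, and uses the near-integrality of low-dimensional faces of matroid polytopes, as in~\cite{GZ}.

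\section{Trellises, Moves, and Headroom}\label{S-Basics}
In this section we fix the terminology, most of which is that of~\cite{GLF}, and state the known results that we need.

A \emph{trellis} $\cR$ of length $m\ge3$ over a finite field $\F$ consists of finite-dimensional state spaces $\cS_i$ and linear constraint codes $\cC_i\subseteq\cS_i\times\F\times\cS_{i+1}$, $i\in\Z_m$.
We say that states sit at \emph{times} and symbols at \emph{positions}, so that position $i$ lies between times $i$ and $i+1$.
A \emph{path} on a circular interval $[j,l)$ is a sequence of branches $(s_i,a_i,s_{i+1})\in\cC_i$, $i\in[j,l)$.
It is \emph{unobservable} if all its symbols $a_i$ vanish.
A \emph{trajectory} is a closed path of length~$m$, and the symbol sequences of the trajectories form the code $\cC$ realized by~$\cR$.
A trellis is \emph{strictly smaller} than $\cR$ if its state dimensions are at most those of $\cR$ at all times, and less at some time.
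The trellis $\cR$ is \emph{minimal} if $\cC$ has no strictly smaller trellis.
The dual trellis $\cR^\circ$ realizes $\cC^\perp$ and has the same state dimensions.

\begin{defi}\label{D-Head}
Let $2\le t<m$.
A \emph{$t$-move} replaces the constraint codes $\cC_j,\dots,\cC_{j+t-1}$ and the state spaces $\cS_{j+1},\dots,\cS_{j+t-1}$, for some $j$, by arbitrary ones such that the realized code is unchanged.
A finite sequence of trellises starting with $\cR$ \emph{reduces $\cR$ with headroom $d$} if its last member is strictly smaller than $\cR$, and every member has state dimension at most $\dim\cS_i+d$ at each time~$i$.
We write $h(m,t)$ for the least $d$ such that every nonminimal trellis of length $m$ over $\F$ can be reduced by $t$-moves with headroom~$d$.
\end{defi}

The $t$-reductions of~\cite{GLF} are the $t$-moves that enlarge no state space.
The conjecture in~\cite{GLF} concerns the following special operations.

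\begin{defi}\label{D-Step}
A \emph{trimming} restricts one state space to a subspace, and the two adjacent constraint codes accordingly, without changing the code.
Given an unobservable path from $s_j\ne0$ to $s_l\ne0$ on an interval $[j,l)$ of length between $1$ and $m-1$, the \emph{expansion} along this path adjoins new states $s_i$, $i\in(l,j)$, and passes to
\[
 \cS_i\oplus\langle s_i\rangle\ \text{ for } i\in(l,j),\qquad \cC_i+\langle(s_i,0,s_{i+1})\rangle\ \text{ for } i\in[l,j).
\]
An \emph{elementary step} is a trimming or an expansion, applied to a trellis or to its dual.
\end{defi}

These are the operations in the proofs of~\cite[Lemma~6.2, Thm.~6.3]{GLF}.
As in~\cite[Ex.~7.6]{GLF}, which motivates the conjecture, we do not require that an expansion be followed at once by a net reduction.

\begin{rem}\label{R-Two}
An expansion preserves the code, because each new trajectory differs from an old one by an unobservable trajectory.
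The new states and branches may be adjoined one at a time.
Every intermediate trellis then lies between the original trellis and its expansion, and so realizes the same code.
Trimmings are $2$-moves, and so are the duals of $2$-moves.
Hence a reduction by elementary steps yields a reduction by $2$-moves with the same headroom.
\end{rem}

We also need product trellises.
A \emph{generator} is a nonzero codeword $g$, taken up to scalars, together with a \emph{span} $[a,b]$.
This is a circular interval of positions with start $a$, end $b$ and length between $1$ and $m$ that contains the support of~$g$.
The generator is \emph{active} at the times $a+1,\dots,b$ (at none, if $a=b$).
The product trellis $\cR(\cG)$ of a set $\cG$ of generators has at time $i$ one basis state $e_g$ for each active $g\in\cG$.
Its constraint codes are spanned by the branches of the trajectories that carry a codeword $g\in\cG$, with state $e_g$ where $g$ is active and state $0$ elsewhere.
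It realizes the code spanned by $\cG$.
We write $\lambda_i(\cG)$ for its state dimension at time~$i$, and call $\cG$ a \emph{basis} if its codewords form a basis of~$\cC$.

A trellis is \emph{trim} if each state has an incoming and an outgoing branch, and \emph{proper} if it has no nonzero branch of the form $(0,0,s)$ or $(s,0,0)$.
For a basis $\cG$, the trellis $\cR(\cG)$ is trim.
It is proper if and only if the spans have distinct starts and distinct ends, and each generator is nonzero at its start and at its end.

\begin{theo}[\cite{GLF,KV02,FGL}]\label{T-Known}
Every trellis can either be reduced by elementary steps with headroom~$0$, or is isomorphic to a proper product trellis $\cR(\cG)$ of a basis~$\cG$.
\end{theo}

Indeed, unless $\cR$ is state-trim, proper, observable and controllable, it is reduced by a trimming of $\cR$ or $\cR^\circ$~\cite[Thm.~4.1, Rems.~4.2, 4.3]{GLF}.
If it has these properties but is not branch-trim, then $\cR^\circ$ has a nonzero unobservable path of length $m-1$, and an expansion followed by a trimming reduces it~\cite[Cor.~5.4, Lemma~6.2]{GLF}.
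A state-trim and branch-trim trellis is a product trellis~\cite{KV02}.
Its generators are independent by observability, and controllability excludes generators that are active at all times~\cite{FGL}.

\section{Constructing Reductions with Small Headroom}\label{S-Upper}
This section establishes the upper bounds.
We first show that the exchange of one generator can be carried out by elementary steps.

\begin{lemma}\label{L-Exch}
Let $\cG$ and $\cG'=\cG-g+g'$ be bases, let $\cR(\cG)$ be proper, and write $g'=\sum_{f\in\cG}\alpha_ff$.
Suppose that the span of $g$ has length greater than $1$, that the span of $g'$ has length less than $m$, and that some $f$ with $\alpha_f\ne0$ is active at a time when $g'$ is not.
Then $\cR(\cG')$ arises from $\cR(\cG)$ by one expansion followed by trimmings.
\end{lemma}
\begin{proof}
Let $[a,b]$ be the span of $g'$, and let $s_i$ be the states of the trajectory of $\cR(\cG)$ that carries the codeword~$g'$.
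This trajectory is unobservable on $[b+1,a)$.
By hypothesis one of the states $s_{b+1},\dots,s_a$ is nonzero, and by properness all of them are.
The expansion along this path is $\cR(\cG+g')$, with new states $s_i-e_{g'}$.
Now trim the coordinate of $e_g$ to zero at each time when $g$ is active.
The result is $\cR(\cG')$.
Each intermediate trellis lies between $\cR(\cG')$ and $\cR(\cG+g')$, and therefore realizes~$\cC$.
\end{proof}

Next, the exchanges can be arranged so that the state dimensions stay under control.
The proof is given in Appendix~\ref{S-App}.

\begin{lemma}\label{L-Round}
Let $\cG_0,\cG_1$ be bases such that $|\cG_0\cup\cG_1|\le m$ and $\lambda_i(\cG_0),\lambda_i(\cG_1)\le w_i$ for all~$i$.
Then single exchanges lead from $\cG_0$ to $\cG_1$ through bases $\cG$ that satisfy $\cG_0\cap\cG_1\subseteq\cG\subseteq\cG_0\cup\cG_1$ and $\lambda_i(\cG)\le w_i+8\lceil\log_2m\rceil-4$ for all~$i$.
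\end{lemma}

Now we can prove the conjecture of Gluesing-Luerssen and Forney for symbol spaces equal to~$\F$.

\begin{theo}\label{T-Conj}
Every nonminimal trellis of length $m$ can be reduced by elementary steps with headroom $8\lceil\log_2m\rceil$.
\end{theo}
\begin{proof}
By Theorem~\ref{T-Known} we may assume that the trellis is a proper product trellis $\cR(\cG)$ of a basis.
Call a basis \emph{tight} if no member can be exchanged for a generator whose span lies strictly inside its own, a span being read from its start to its end.
If $\cG$ is not tight, then Lemma~\ref{L-Exch}, with $f=g$, reduces $\cR(\cG)$ with headroom~$1$.
So let $\cG$ be tight.

Among the bases $\cG'$ with $\lambda_i(\cG')\le\lambda_i(\cG)$ for all $i$, choose one with least total span length, and subject to this with $|\cG\cap\cG'|$ as large as possible.
Then $\cG'$ is tight.
Applying Theorem~\ref{T-Known} to a minimal trellis below $\cR(\cG)$, we see that $\cR(\cG')$ is strictly smaller than $\cR(\cG)$.

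If a member of a basis is a sum of codewords, then one of the summands can replace it.
So no member of a tight basis is a sum of codewords with spans strictly inside its own.
In particular, it is nonzero at its start and at its end.
We establish three further properties.

1) \emph{The members of $\cG\cup\cG'$ have distinct starts and distinct ends.}
Suppose that $g\ne g'$ have a common start; ends are treated in the same way.
If the span of $g$ were shorter, then for suitable $\alpha$ both summands in $g'=\alpha g+(g'-\alpha g)$ would lie strictly inside the span of~$g'$.
By symmetry, the two spans are therefore equal.
Since $\cR(\cG)$ is proper, we may assume that $g'\in\cG'\setminus\cG$.
The codeword $g'-\alpha g$ lies strictly inside the common span and cannot replace $g'$ in $\cG'$, so $g$ can.
Then $g\in\cG\setminus\cG'$, and this exchange increases $|\cG\cap\cG'|$, a contradiction.

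2) \emph{Members of $\cG\cup\cG'$ with span length $1$ belong to $\cG\cap\cG'$.}
A codeword with support $\{i\}$ can replace some member of any given basis that is nonzero at~$i$.
If the basis is tight, that member has span $[i,i]$.

3) \emph{No member of $\cG'\setminus\cG$ has span length $m$.}
Suppose that $g'\in\cG'\setminus\cG$ has span $[j,j-1]$.
No other $f\in\cG'$ is nonzero at $j-1$, since otherwise some $g'-\alpha f$ would contradict tightness.
Hence no span of $\cG'$ starts at $j-1$, and by~1) no span of $\cG$ ends there.
It follows that
\[
 \lambda_j(\cG')=\lambda_{j-1}(\cG')-1<\lambda_{j-1}(\cG)\le\lambda_j(\cG).
\]
Exchange $g'$ for a suitable member of $\cG\setminus\cG'$.
This can raise only $\lambda_j$, and by at most one, and it does not increase the total span length.
But it increases $|\cG\cap\cG'|$, a contradiction.

We now pass from $\cG$ to $\cG'$.
First exchange the members of $\cG\setminus\cG'$ of span length $m$, one by one, for members of $\cG'\setminus\cG$.
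Each of the former is inactive at just one time, and these times are distinct.
So no $\lambda_i$ grows by more than one in total.
Then apply Lemma~\ref{L-Round} with $w_i=\lambda_i(\cG)+1$, noting that $|\cG\cup\cG'|\le m$ by~1).

All these exchanges satisfy the hypotheses of Lemma~\ref{L-Exch}.
The trellises are proper by~1), and the span lengths are as required by~2) and~3).
If the entering generator starts at $a$, then some $f$ with $\alpha_f\ne0$ is nonzero at position~$a$.
By~1), $f$ does not start there, so it is active at time $a$, whereas the entering generator is not.
Each expansion costs at most one more dimension, and the stated bound follows.
\end{proof}

By repeating the process we reach a minimal trellis within the same headroom.
Very long moves need less.

\begin{theo}\label{T-Long}
If $m-t<t<m$, then $h(m,t)\le2(m-t)$.
\end{theo}
\begin{proof}
Put $\ell=m-t$.
For any trellis $\cR$, define $\cR^*$ by replacing $\cS_i$ with $\cS_0\times\F^i$ for $1\le i\le\ell$.
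The constraint codes at positions $0,\dots,\ell-1$ append the current symbol to the state.
The one at position $\ell$ consists of all $((s_0,a_0,\dots,a_{\ell-1}),a_\ell,s_{\ell+1})$ such that $\cR$ has a path from $s_0$ to $s_{\ell+1}$ with symbols $a_0,\dots,a_\ell$.
Since $\ell+1\le t$, the trellises $\cR$ and $\cR^*$ differ by a $t$-move.

Let $\cR$ be nonminimal.
By Theorem~\ref{T-Known} we may assume that it is trim and proper.
Then $\dim\cS_i\le\dim\cC_i\le\dim\cS_{i+1}+1$, so $\cR^*$ exceeds $\cR$ by at most $2\ell$ dimensions at each time.
Let $\cR'$ be a strictly smaller trellis of the same code, and obtain $\cR''$ from it by embedding its state space at time $0$ into $\cS_0$.
The trellises $\cR^*$ and $(\cR'')^*$ coincide on $[0,\ell)$.
Hence $\cR,\ \cR^*,\ (\cR'')^*,\ \cR'',\ \cR'$ is a sequence of $t$-moves with headroom~$2\ell$.
\end{proof}

\section{An Interleaved Repetition Code}\label{S-Code}
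In this section we construct the example for the lower bound.
Throughout, $k\ge125$ is an integer and $r=28$.
For $\nu\in\{1,2\}$ we write $\nb=3-\nu$.

The code will repeat a vector $x\in\F^V$ four times, in four different orders.
Each coordinate occurs twice in each half of the time axis, and its generator may be inactive between the two occurrences in either half, but not in both.
We choose the orders so that the coordinates in a certain $k$-set $W$ must almost all choose the same half, and so that their choice is visible everywhere on the time axis.
The first property comes from the following set systems.
We include a proof because we need the ordering in~(a).

\begin{lemma}[P\'alv\"olgyi \cite{Pa}]\label{L-Pal}
For some $p\le4^k/2$ there are a set $T$ of size $2p-1$ and two lists $T^\nu_1,\dots,T^\nu_p$, $\nu=1,2$, of $k$-subsets of $T$ with the following properties.
\\
(a) In each list, the sets containing a given element of $T$ are consecutive, and there is at least one.
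\\
(b) For every partition $T=X_1\sqcup X_2$ there are $\nu$ and $\tau$ such that $T^\nu_\tau\cap X_\nu=\emptyset$.
\end{lemma}
\begin{proof}
Let $T$ be the set of words over $\{1,2\}$ in which each letter occurs fewer than $k$ times.
A \emph{$\nu$-leaf} is a word $w\nu\notin T$ with $w\in T$.
For both values of $\nu$ there are equally many, say~$p$.
Together they are the leaves of a binary tree of depth less than $2k$ whose inner vertices form~$T$, and this gives the counts.
Order the $\nu$-leaves lexicographically, and let $T^\nu_\tau$ consist of the $k$ words $w$ such that $w\nu$ is a prefix of the $\tau$-th one.
Then (a) holds.
For~(b), start with the empty word, and keep appending to the current word $w$ the letter $\nu$ for which $w\notin X_\nu$.
The leaf reached in this way gives the required set.
\end{proof}

The coordinate set is a disjoint union $V=A\sqcup B$.
We call $E\subseteq V$ \emph{balanced} if $|E\cap A|=|E\cap B|$.
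A \emph{pack} is a list $\bP=(P_0,\dots,P_r)$ of $k$-sets.
The sets $A$ and $B$ are made up of the following pairwise disjoint pieces, where $1\le\tau\le p$.
\begin{itemize}
\item $A$ consists of $T$, of $k$-sets $I_\tau$ and $J_\tau$, and of the members of packs $\bP^1_\tau$, $\bP^2_\tau$ and of some number $p'\ge0$ of spare packs.
\item $B$ consists of $k$-sets $W$, $W^1_\tau$, $W^2_\tau$, and of \emph{fillers}, whose number is determined below.
\end{itemize}
For a set $G$ and a pack $\bP$, the \emph{run} $G*\bP$ is the list $G\cup P_0,\dots,G\cup P_r$.
For $\nu=1,2$, the \emph{tests of half $\nu$} are the following sets, in this order:
\begin{enumerate}
\item[(T1)] for $\tau=1,\dots,p$: the set $W\cup T^\nu_\tau$, followed by the run $(W\cup W^\nu_\tau\cup T^\nu_\tau)*\bP^\nu_\tau$;
\item[(T2)] for $\tau=1,\dots,p$: the three sets
\[
 W\cup I_\tau,\qquad W\cup W^\nb_\tau\cup I_\tau\cup J_\tau,\qquad W\cup J_\tau,
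\]
followed by the run $W*\bP^\nb_\tau$;
\item[(T3)] for each spare pack $\bP$: the run $W*\bP$.
\end{enumerate}
Every test is balanced and has at most $4k$ elements.
Every pack forms one run in each half.

Fix a half, and let $E,E'$ be consecutive tests.
One of $E\cap B$ and $E'\cap B$ contains the other, so $E\cup E'$ has at least as many elements in $A$ as in~$B$.
Add new fillers to $E\cup E'$ until it is balanced, and insert the resulting set between $E$ and~$E'$.
This produces a list $E_1,\dots,E_L$ of balanced sets.
Of any two neighbors, one contains the other, and the sets containing a given element are consecutive.
Consequently all unions $E_{[a,b]}=E_a\cup\dots\cup E_b$ are balanced.
In particular $E_{[1,L]}$ is balanced, so both halves use equally many fillers.
We identify the two sets of fillers in any way.
Then $|A|=|B|=:n$, and in each half
\begin{equation}\label{e-Cap}
 E_{[1,b]}\cup E_{[a,L]}=V\quad\text{and}\quad E_{[1,b]}\cap E_{[a,L]}=E_{[a,b]}\qquad\text{for } a\le b.
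\end{equation}

Each half gives two orderings of $V$, which we call \emph{tracks}.
With $E_0=E_{L+1}=\emptyset$, the \emph{left track} lists the groups $E_b\setminus E_{b-1}$ for $b=1,\dots,L$, and the \emph{right track} lists the groups $E_b\setminus E_{b+1}$ for $b=1,\dots,L$.
All groups are balanced.
The left track is followed by the right one, and the time between them is the \emph{center} $z_\nu$ of the half.
Within each group of half $1$, we place the elements of $B$ farther from the center than those of~$A$.
In half $2$ we do the opposite.

The code $\cC$ has one codeword for each $x\in\F^V$.
It consists of $\rho\ge0$ copies of one fixed coordinate of $x$, which serve as padding, followed by $x$ written out along the two tracks of half $1$ and then along the two tracks of half~$2$.
Its length is $m=8n+\rho$.
We count the times within the padding as times of the first track.

The \emph{gap} of $v\in V$ in half $\nu$ is the set of times between its occurrences in the two tracks of that half.
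For a time $i$ of half $\nu$, let $H_i$ be the set of all $v$ whose gap contains~$i$.
Thus $H_{z_\nu}=V$.
For all $a$ and $b$ there are a time $i_b$ of the left track and a time $j_a$ of the right track with
\[
 H_{i_b}=E_{[1,b]},\qquad H_{j_a}=E_{[a,L]}.
\]

For $\nu=1,2$, let $\cR_\nu$ be the product trellis of the unit vectors of $\F^V$ in which each $v\in A$ is inactive exactly on its gap in half $\nu$, and each $v\in B$ exactly on its gap in half~$\nb$.
These spans have distinct starts and ends, and each is shortest for its start.
So $\cR_1$ and $\cR_2$ are KV-trellises.
At a time $i$ of half $\nu$, their state dimensions are
\begin{equation}\label{e-Prof}
 2n-|A\cap H_i|\ \text{ for }\cR_\nu,\qquad 2n-|B\cap H_i|\ \text{ for }\cR_\nb.
\end{equation}

Finally, a run with first test $E_\alpha$ and last test $E_\beta$ determines two \emph{windows}.
One consists of the positions between the times $i_\alpha$ and $i_\beta$, and the other of those between $j_\alpha$ and~$j_\beta$.
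We identify a window with the set $Z$ of coordinates listed in it, which is $E_{[\alpha,\beta]}\setminus E_\alpha$ or $E_{[\alpha,\beta]}\setminus E_\beta$, respectively.
In both cases $|Z|=2rk$, and $Z\cap A$ is the union of $r$ members of a pack.
The end nearer to the center, namely $i_\beta$ or $j_\alpha$, is the \emph{inner end}, and the other is the \emph{outer end}.

\begin{lemma}\label{L-Code}
(a) $\cR_2$ is strictly smaller than $\cR_1$.
\\
(b) For every $m\ge8^k$ one can choose $p'$ and $\rho$ such that $\cC$ has length $m$, and any $352k$ consecutive positions contain a window.
\end{lemma}
\begin{proof}
(a) By the ordering within the groups, $|B\cap H_i|\ge|A\cap H_i|$ in half $1$ and $|A\cap H_i|\ge|B\cap H_i|$ in half~$2$.
The inequalities are strict inside a group.
Now use~\eqref{e-Prof}.

(b) We have $n=2p-1+2pk+29k(2p+p')$.
For $p'=0$ this gives $8n\le248k\cdot4^k\le8^k$, and each spare pack adds $232k$ positions.
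So length $m$ is attained with $\rho<232k$.

The coordinates between two consecutive windows of a track form a balanced set.
Its part in $A$ is covered by one member of a pack and at most one set of each of the types $T^\nu_\tau$, $I_\tau$, $J_\tau$.
Hence there are at most $8k$ of them.
No position lies between the two windows next to a center.
Where the halves meet, the windows are separated by $6k$ positions, apart from the padding.
Thus consecutive windows are fewer than $240k$ positions apart, and each has length~$56k$.
\end{proof}

\section{Phases of a Trellis}\label{S-Phase}
We now study arbitrary trellises of the code $\cC$ of Section~\ref{S-Code}.
They need not be trim, proper, observable or controllable.
For $d\ge0$, we call such a trellis \emph{$d$-bounded} if it exceeds $\cR_1$ by at most $d$ dimensions at each time.
Throughout this section, $\cR$ is $d$-bounded.
For $E\subseteq V$ we regard $\F^E$ as a subspace of~$\F^V$.

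Choose for each $x\in\F^V$, linearly in $x$, a trajectory of $\cR$ that carries the codeword of~$x$.
Let $\sigma_i(x)$ be its state at time $i$, and put $U_\nu=\ker\sigma_{z_\nu}$.
Then $\dim U_\nu\ge n-d$ by~\eqref{e-Prof}.
Moreover,
\begin{equation}\label{e-Disj}
 U_1\cap U_2=\{0\}.
\end{equation}
Indeed, for $x\in U_1\cap U_2$ we may follow the trajectory of $x$ from $z_1$ to $z_2$, and return along the zero path.
The resulting codeword shows $x$ on one track and $0$ on another, so $x=0$.

Extend $U_2$ to a complement of $U_1$, and write bases of the two spaces as the rows of an invertible matrix.
A nonzero term in the Laplace expansion of its determinant gives a partition $V=X_1\sqcup X_2$ such that $U_\nu$ projects injectively to $\F^{X_\nu}$ for $\nu=1,2$.
We call the choice of trajectories, together with such a partition, a \emph{marking} of~$\cR$.
For a marked trellis we put
\[
 U=U_1\oplus U_2,\qquad K_i=U\cap\ker\sigma_i,\qquad u_\nu(E)=\dim(U_\nu\cap\F^E).
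\]
By the choice of the partition,
\begin{equation}\label{e-Part}
 u_\nu(E)\le|X_\nu\cap E|\quad\text{for all } E\subseteq V.
\end{equation}

\begin{lemma}\label{L-Splice}
Let $i,i'$ be times of one track in half $\nu$, with $i'$ at least as near to the center as~$i$.
If $x\in U$, and some path between the times $i$ and $i'$ joins $\sigma_i(x)$ to $0\in\cS_{i'}$, then $x\in U_\nu\cap\F^{H_{i'}}$.
In particular, $K_i\subseteq U_\nu\cap\F^{H_i}$.
\end{lemma}
\begin{proof}
We treat the left track of half~$1$.
The other cases follow by interchanging the halves or reversing time.
Write $x=x_1+x_2$ with $x_1\in U_1$ and $x_2\in U_2$.
Follow the given path from $i$ to $i'$, the zero path from $i'$ to $z_1$, the trajectory of $x_1$ from $z_1$ to $z_2$, and the trajectory of $x$ from $z_2$ back to~$i$.
The pieces fit together, since $\sigma_{z_1}(x_1)=0$ and $\sigma_{z_2}(x_1)=\sigma_{z_2}(x)$.
The resulting codeword shows $x_1$ on the second track and $x$ on the fourth, so $x=x_1$.
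It vanishes between $i'$ and $z_1$, so $x$ vanishes outside~$H_{i'}$.
\end{proof}

\begin{lemma}\label{L-Dim}
The following hold in half $\nu$.
\\
(a) For $a\le b$, the space $K_{i_b}\cap K_{j_a}$ lies in $U_\nu\cap\F^{E_{[a,b]}}$ and has dimension at least $\frac12|E_{[a,b]}|-5d$.
In particular, every test $E$ satisfies
\begin{equation}\label{e-Test}
 |X_\nu\cap E|\ \ge\ u_\nu(E)\ \ge\ \tfrac12|E|-5d.
\end{equation}
(b) If $E_b$ is a test and $i\in\{i_b,j_b\}$, then $\frac12|H_i|-3d\le u_\nu(H_i)\le\frac12|H_i|+2k+2d$.
\end{lemma}
\begin{proof}
If $H_i$ is balanced, then \eqref{e-Prof} gives
\begin{equation}\label{e-K}
 \dim K_i\ \ge\ \dim U-\dim\cS_i\ \ge\ \dim U-2n+\tfrac12|H_i|-d\ \ge\ \tfrac12|H_i|-3d.
\end{equation}

(a) The containment follows from Lemma~\ref{L-Splice} and~\eqref{e-Cap}.
Both $K_{i_b}$ and $K_{j_a}$ lie in $U_\nu$, and $|H_{i_b}|+|H_{j_a}|=2n+|E_{[a,b]}|$.
By~\eqref{e-K}, their intersection has dimension at least
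\[
 2\dim U-3n+\tfrac12|E_{[a,b]}|-2d-\dim U_\nu.
\]
Now use $2\dim U-\dim U_\nu=\dim U_\nu+2\dim U_\nb\ge3n-3d$.

(b) The lower bound follows from~\eqref{e-K} and Lemma~\ref{L-Splice}.
Let $j$ be the other one of the times $i_b,j_b$.
The subspaces $U_\nu\cap\F^{H_i}$ and $K_j$ of $U_\nu$ meet inside $\F^{E_b}$.
Hence
\[
 u_\nu(H_i)\le\dim U_\nu+|E_b|-\dim K_j\le|E_b|+n+2d-\tfrac12|H_j|=\tfrac12|H_i|+\tfrac12|E_b|+2d,
\]
and $|E_b|\le4k$.
\end{proof}

\begin{defi}
A marked $d$-bounded trellis has \emph{phase $\nu$} if $|W\cap X_\nu|\le5d$.
\end{defi}

For example, the trellis $\cR_\nu$ has $U_\nu=\F^A$ and $U_\nb=\F^B$.
Hence $X_\nu=A$, and $\cR_\nu$ has phase~$\nu$.
We show next that there is nothing between the two phases, and that every pack follows the phase.

\begin{lemma}\label{L-Phase}
(a) Every marked $d$-bounded trellis has phase $1$ or phase~$2$.
\\
(b) In phase $\nu$ we have $|X_\nu\cap(W\cup W^\nu_\tau)|\le25d$ for all~$\tau$.
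\\
(c) In phase $\nu$, the union $P$ of any $r$ members of a pack satisfies $u_\nu(P)\ge r(k-30d)-3k$.
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{L-Pal}(b), some $T^\nu_\tau$ is disjoint from $X_\nu$.
Applying~\eqref{e-Test} to the test $W\cup T^\nu_\tau$, we obtain $|W\cap X_\nu|\ge k-5d$.
So the trellis has phase~$\nb$.

(b) By~\eqref{e-Test} for the tests $W\cup I_\tau$ and $W\cup J_\tau$ of half $\nu$, each of $I_\tau$ and $J_\tau$ has at least $k-10d$ elements in~$X_\nu$.
The set $W\cup W^\nu_\tau\cup I_\tau\cup J_\tau$ is a test of half $\nb$, so it has at most $2k+5d$ elements in~$X_\nu$.
Subtracting gives the claim.

(c) The pack forms a run $G*\bP$ in half $\nu$, where $G$ is $W$ or some $W\cup W^\nu_\tau\cup T^\nu_\tau$.
By~(b) and~\eqref{e-Part}, $u_\nu(G)\le|G\cap A|+25d$.
By~\eqref{e-Test}, $u_\nu(G\cup P_j)\ge|G\cap A|+k-5d$ for each member~$P_j$.
So the projection of $U_\nu\cap\F^{G\cup P_j}$ to $\F^{P_j}$ has dimension at least $k-30d$.
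Since the members are disjoint, $u_\nu(G\cup P)\ge r(k-30d)$.
Finally, $|G|\le3k$.
\end{proof}

It remains to relate the phase to the fragments of the trellis.
For a window $Z$, let $Q_Z\subseteq\F^Z$ be the space of symbol sequences of the paths on this window that have state zero at the inner end.
This space depends only on the constraint codes in the window, and not on the marking.
Nevertheless it is close to $U_\nu\cap\F^Z$.

\begin{lemma}\label{L-Window}
Let $Z$ be a window in half $\nu$, and put $\varepsilon=2k+5d$. Then
\[
 u_\nu(Z)\le rk+\varepsilon,\qquad \dim Q_Z\le rk+\varepsilon,\qquad \dim(Q_Z\cap U_\nu)\ge rk-\varepsilon.
\]
\end{lemma}
\begin{proof}
Let $i$ be the outer and $i'$ the inner end, so that $H_{i'}=H_i\sqcup Z$.
Then $u_\nu(Z)\le u_\nu(H_{i'})-u_\nu(H_i)$, and Lemma~\ref{L-Dim}(b) gives the first inequality.

Let $Y\subseteq\cS_i$ be the space of states that are joined to $0\in\cS_{i'}$ by a path on the window.
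A path on the window with both end states zero extends by zeros to a trajectory.
Its codeword vanishes on an entire track, and hence is zero.
So the state in $Y$ determines the symbols of the path, and $\dim Q_Z\le\dim Y$.
By Lemma~\ref{L-Splice}, the space $\{x\in U\mid\sigma_i(x)\in Y\}$ lies in $U_\nu\cap\F^{H_{i'}}$.
Its dimension is at least $\dim U-\dim\cS_i+\dim Y$.
With~\eqref{e-K} and Lemma~\ref{L-Dim}(b) we obtain
\[
 \tfrac12|H_i|-3d+\dim Y\le\tfrac12|H_{i'}|+2k+2d,
\]
which gives the second inequality.

Let $E_\alpha$ and $E_\beta$ be the first and last tests of the run, and put $K=K_{i_\beta}\cap K_{j_\alpha}$.
The trajectory of any $x\in K$ has state zero at $i'$, so $K\cap\F^Z\subseteq Q_Z\cap U_\nu$.
Let $e=|E_{[\alpha,\beta]}\setminus Z|\le4k$.
By Lemma~\ref{L-Dim}(a), $\dim(K\cap\F^Z)\ge(rk+\frac e2-5d)-e\ge rk-\varepsilon$.
\end{proof}

\begin{theo}\label{T-Rigid}
Let $k\ge125(d+1)$.
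If two marked $d$-bounded trellises coincide on a window, then they cannot have opposite phases.
\end{theo}
\begin{proof}
Let the window $Z$ lie in half $\nu$.
Suppose that $\cR$ has phase $\nu$ and that $\cR'$, whose data we denote by primes, has phase~$\nb$.
Both have the same space $Q_Z$.
By Lemma~\ref{L-Window}, the space $M=Q_Z\cap U_\nu\cap U'_\nu$ satisfies
\[
 \dim M\ge2(rk-\varepsilon)-(rk+\varepsilon)=rk-3\varepsilon.
\]
Let $P=Z\cap A$, a set of size $rk$.
Lemma~\ref{L-Phase}(c), applied to both trellises, shows that $N=\F^P\cap U_\nu\cap U'_\nb$ satisfies
\[
 \dim N\ge2\big(r(k-30d)-3k\big)-rk=rk-60rd-6k.
\]
By~\eqref{e-Disj} for $\cR'$, we have $M\cap N=\{0\}$.
Both spaces lie in $U_\nu\cap\F^Z$, which has dimension at most $rk+\varepsilon$.
Hence
\[
 rk\le60rd+6k+4\varepsilon=60rd+14k+20d.
\]
For $r=28$ this reads $14k\le1700d$, which contradicts $k\ge125(d+1)$.
\end{proof}

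The last ingredient is that $\cR_1$ cannot be reduced within its own phase.

\begin{lemma}\label{L-Min}
Let $k>5d$.
No marking of a trellis of $\cC$ that is strictly smaller than $\cR_1$ satisfies $|W\cap X_1|\le5d$.
\end{lemma}
\begin{proof}
Suppose that there is such a marking.
The trellis is $0$-bounded, so the previous lemmas also hold with $0$ in place of~$d$.
By Lemma~\ref{L-Phase}(a), $W$ is disjoint from $X_1$ or from $X_2$, and the latter is excluded by $k>5d$.
By Lemma~\ref{L-Phase}(b), $X_1$ is then disjoint from all sets $W\cup W^1_\tau$.

Each element of $A$ lies in a test $E$ of half $1$ with $E\cap B\subseteq W\cup W^1_\tau$ for some $\tau$.
For such a test, \eqref{e-Test} forces $E\cap A\subseteq X_1$.
So $A\subseteq X_1$.
Since $|X_2|\ge\dim U_2\ge n$, we conclude that $X_1=A$ and $X_2=B$.

Moreover $U=\F^V$, so $K_i=\ker\sigma_i$.
At each time $i$ of half $\nu$, Lemma~\ref{L-Splice} and~\eqref{e-Part} now give
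\[
 \dim\cS_i\ge2n-\dim K_i\ge2n-|X_\nu\cap H_i|.
\]
By~\eqref{e-Prof} this is the state dimension of $\cR_1$, a contradiction.
\end{proof}

\section{The Headroom of $t$-Moves}\label{S-Main}
We can now prove the lower bound and compare it with Section~\ref{S-Upper}.

\begin{theo}\label{T-Lower}
Let $d\ge0$ be an integer, and let $m\ge2^{375(d+1)}$.
Over every finite field there is a nonminimal KV-trellis of length $m$ that cannot be reduced by $t$-moves with headroom $d$, for any $t\le m-44000(d+1)$.
\end{theo}
\begin{proof}
Put $k=125(d+1)$, so that $m\ge8^k$ and $m-t\ge352k$.
Choose $\cC$ as in Lemma~\ref{L-Code}(b).
By Lemma~\ref{L-Code}(a), $\cR_1$ is nonminimal.

Consider a sequence of $d$-bounded trellises that starts with $\cR_1$ and proceeds by $t$-moves, and mark each of them.
A $t$-move leaves $m-t$ consecutive constraint codes unchanged, so consecutive trellises coincide on a window.
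The first trellis has phase~$1$.
By Lemma~\ref{L-Phase}(a) and Theorem~\ref{T-Rigid}, all of them have phase~$1$.
By Lemma~\ref{L-Min}, none is strictly smaller than~$\cR_1$.
\end{proof}

\begin{cor}
The bounds~\eqref{e-Main} hold for all $2\le t<m$.
Furthermore, the least headroom with which elementary steps reduce all nonminimal trellises of length $m$ lies between $\lfloor(\log_2m)/375\rfloor$ and $8\lceil\log_2m\rceil$.
\end{cor}
\begin{proof}
If the left side of~\eqref{e-Main} is positive, call it $d+1$ and apply Theorem~\ref{T-Lower}.
Theorem~\ref{T-Conj} and Remark~\ref{R-Two} give $h(m,t)\le8\lceil\log_2m\rceil\le16\log_2m$.
If $m-t<t$, then $h(m,t)\le2(m-t)$ by Theorem~\ref{T-Long}.
Otherwise $8\lceil\log_2m\rceil\le8m\le16(m-t)$.
This proves~\eqref{e-Main}.

The second statement follows from Theorem~\ref{T-Conj}, Remark~\ref{R-Two}, and Theorem~\ref{T-Lower} with $t=2$, since $m\ge2^{375(d+1)}$ implies $m-2\ge44000(d+1)$.
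\end{proof}

\section{Conclusion}
For linear tail-biting trellises with one field symbol per position, the expansions and trimmings of Gluesing-Luerssen and Forney always lead to a minimal trellis.
In the worst case they need headroom of order $\log m$.
No procedure whose moves each leave at least $\log_2m$ consecutive constraint codes unchanged can improve on this by more than a constant factor.

Several questions remain open.
Our constants are large, and it would be useful to know the least length at which headroom $1$ fails.
The proof of Theorem~\ref{T-Conj} finds the target basis by a finite search and gives no polynomial bound on the number of steps.
Finally, we have not treated larger symbol spaces or nonlinear intermediate trellises.

\appendix
\section{Proof of Lemma~\ref{L-Round}}\label{S-App}
Let $\Pi$ be the convex hull of the incidence vectors of the bases $\cG$ with $\cG_0\cap\cG_1\subseteq\cG\subseteq\cG_0\cup\cG_1$, and extend each $\lambda_i$ linearly to~$\Pi$.
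This is the base polytope of a matroid, so each edge joins two bases that differ by a single exchange~\cite{GGMS}.
The direction space of a face is spanned by its edges.
Hence at most $2D$ coordinates are nonconstant on a face of dimension at most~$D$.

Say that a polygonal path from $\cG_0$ to $\cG_1$ has \emph{type $(D,\delta)$} if each of its segments lies in a face of $\Pi$ of dimension at most $D$, and $\lambda_i\le w_i+\delta$ along the path for all~$i$.
The straight segment has type $(2^{\lceil\log_2m\rceil},0)$.
We claim that if $D\ge4$ is a power of two, then a path of type $(D,\delta)$ gives rise to one of type $(D/2,\delta+8)$.
Let $x_0,\dots,x_N$ be the corners of the given path, and let $\Phi_a$ be a face of dimension at most $D$ that contains $[x_{a-1},x_a]$.
Put $q=D/4$.

\medskip\noindent\underline{Step 1:}
Fix $a$, and consider the at most $2D$ generators whose coordinates are nonconstant on~$\Phi_a$.
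As time runs once around the circle, each of them becomes active at most once and inactive at most once.
Carrying out these changes one at a time, we obtain a cyclic list of at most $4D$ sets of generators.
Neighbors in the list differ in one element, and the active set at every time occurs in it.
Select every sixteenth set.
This selects at most $q$ sets, and every set in the list differs from a selected one in at most $8$ elements.
Let $\Lambda_a$ be the linear map that records the coordinate sums over the selected sets.
Then
\begin{equation}\label{e-Close}
 x,y\in\Phi_a,\ \ \Lambda_ax=\Lambda_ay\quad\Longrightarrow\quad|\lambda_i(x)-\lambda_i(y)|\le8\ \text{ for all } i.
\end{equation}

\noindent\underline{Step 2:}
Let $\Gamma_a$ be the polytope $\{y\in\Phi_a\mid\Lambda_ay\in\Lambda_a[x_{a-1},x_a]\}$.
By~\eqref{e-Close}, $\lambda_i\le w_i+\delta+8$ on~$\Gamma_a$.
Let $y$ be an interior point of an edge of $\Gamma_a$, and let $\Psi$ be the smallest face of $\Pi$ that contains~$y$.
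Then $\Psi$ contains this edge.
The set $\Psi\cap(y+\ker\Lambda_a)$ lies in $\Gamma_a$ and has $y$ in its relative interior, so it lies in the edge.
Its dimension is at least $\dim\Psi-q$.
Therefore every edge of $\Gamma_a$ lies in a face of $\Pi$ of dimension at most $q+1\le D/2$.

\medskip\noindent\underline{Step 3:}
For $0<a<N$, choose a vertex $y_a$ of the nonempty polytope
\[
 \{y\in\Phi_a\cap\Phi_{a+1}\mid\Lambda_ay=\Lambda_ax_a,\ \Lambda_{a+1}y=\Lambda_{a+1}x_a\}\ \subseteq\ \Gamma_a\cap\Gamma_{a+1}.
\]
The same dimension count shows that $y_a$ lies in a face $\Psi_a$ of $\Pi$ of dimension at most $2q=D/2$.
The sets $\Psi_a\cap\Gamma_a$ and $\Psi_a\cap\Gamma_{a+1}$ are nonempty faces of $\Gamma_a$ and $\Gamma_{a+1}$.
So a segment in $\Psi_a$ joins a vertex of $\Gamma_a$ to a vertex of $\Gamma_{a+1}$, and by convexity $\lambda_i\le w_i+\delta+8$ on this segment.
The points $x_0$ and $x_N$ are vertices of $\Pi$, and hence of $\Gamma_1$ and $\Gamma_N$.
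Since the graph of a polytope is connected, we can link all these vertices along edges of the polytopes~$\Gamma_a$.
The resulting path has type $(D/2,\delta+8)$, as claimed.

\medskip
Applying the claim $\lceil\log_2m\rceil-1$ times, we obtain a path of type $(2,\,8\lceil\log_2m\rceil-8)$.
On a face of dimension at most $2$, each $\lambda_i$ varies by at most~$4$.
Consecutive faces along the path intersect, and therefore share a vertex.
Walking along the edges of these faces gives the required sequence of exchanges.
\hfill$\Box$

\end{document}
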